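# Bandwidth Tuning of Homogeneous Observers: Binomial Gains Give Finite-Time Convergence at Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual tuning of a linear observer for a chain of $n$ integrators places all poles at $-\omega$, which gives the gains $\binom ni\omega^i$. It is proved that the same gains make the static homogeneous observer globally finite-time stable for every $n$ and every homogeneity degree $\nu\in[-1/n,0)$. For $\nu=-1/n$ this observer is Levant's differentiator. It is shown to be exact on signals with $|f^{(n)}|\le L$ whenever $\omega^n\ge5\sqrt n\,L$. Since $\omega^n>L$ is necessary, this bandwidth is the least possible up to a factor that tends to one as $n\to\infty$. As a consequence, every observable linear MIMO system has an explicit finite-time observer that needs no auxiliary state and no matrix inequality. Its discontinuous version rejects bounded perturbations that enter the last equations of the observer chains.

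## 1 Introduction

The estimation error of a homogeneous observer for a chain of $n$ integrators obeys

$$\dot e_i=e_{i+1}-k_i\lfloor e_1\rceil^{1+i\nu},\qquad i=1,\dots,n,\qquad e_{n+1}=\delta(t),\tag{1}$$

where $\nu\in[-1/n,0]$ is the homogeneity degree and $\delta$ is a perturbation. The case $\nu=0$ is the Luenberger observer. Negative degrees give finite-time observers [3], [4] and nonlinear extended state observers [5]. The end point $\nu=-1/n$ is Levant's high order sliding mode (HOSM) differentiator [2].

It is hard to decide which gains stabilize (1). Every Hurwitz gain does so when $\nu$ is close enough to zero [3], [4], [5]. For the HOSM degree, three kinds of result are available.

- Lyapunov designs select the gains recursively, by numerical maximization [6], [7].
- Seeber's closed-form conditions [8] hold for every $n$. They require in particular $k_i^2>4k_{i-1}k_{i+1}$, with $k_0=1$. For $k_n\ge1$ this forces a gain of size at least $2^{\lfloor n^2/4\rfloor}$.
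- Levant's standard gains were found by simulation, for $n\le13$ [9]. Their exactness was recently proved for $n\le4$, with computer assistance [10].

Ping, Zimenko, Polyakov and Efimov [1] identify the lack of a description of admissible gains as the main obstacle to applications. They avoid it by changing the observer. After a prefilter and a dynamic scaling variable are added, the gains come from a linear matrix inequality (LMI) that is feasible for every degree. Sufficiently small matched perturbations are then rejected.

This paper shows that the original observer (1) needs neither addition if it is given the most common linear tuning [11], [12]:

$$k_i=\binom ni\omega^i,\qquad\text{that is,}\qquad s^n+k_1s^{n-1}+\dots+k_n=(s+\omega)^n.\tag{2}$$

Tuning Levant's differentiator by assigning the eigenvalues of its pseudo-linear form was proposed by Reichhartinger and Spurgeon [13]; see also [14]. Stable frozen eigenvalues do not by themselves imply stability, and we know of no earlier proof that (2) stabilizes (1) for general $n$.

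*Contributions:*

- The gains (2) are admissible for every order $n$, every $\nu\in[-1/n,0)$ and every $\omega>0$. The assumption that the degree is small is thus removed for this tuning.
- In the HOSM case, the tolerated perturbation and the settling time are bounded explicitly. The required bandwidth is asymptotically the least possible for (2).
- Every observable linear MIMO system receives a static homogeneous observer with one bandwidth per output. A prefilter of any order may be included, but it is not needed for tuning.

The results concern one repeated real pole per chain. Other Hurwitz gains are not characterized here.

Section 2 states the problem and Section 3 recalls homogeneity. Section 4 contains the construction and the results, and Section 5 evaluates the gains. The proofs are in the Appendix.

*Notation.* We write $\lfloor a\rceil^\alpha=|a|^\alpha\operatorname{sign}a$, with $\lfloor0\rceil^0=[-1,1]$. Solutions are absolutely continuous solutions of the resulting inclusions, so all Filippov solutions are covered. For a vector, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the sum of the absolute values of the entries. Inequalities between vectors are componentwise. The vector $\mathbf 1$ has all entries equal to one, $\mathbf i_j$ is the unit vector with index $j$, and $a_+=\max\{a,0\}$.

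## 2 Problem Statement

As in [1], consider

$$\dot x=Ax+Bu+Eq(t,x,u),\qquad y=Cx,\qquad\|q\|\le\bar q,\tag{3}$$

where $u$ is known, $q$ is unknown, the pair $\{A,C\}$ is observable, and $C$ has full row rank $n_y$.

By the dual of Brunovský's theorem [16], there are a matrix $L_0$ and invertible matrices $T,S$ such that

$$T(A+L_0C)T^{-1}=\operatorname{diag}(J_{n_1},\dots,J_{n_{n_y}}),\qquad SCT^{-1}=\operatorname{diag}(\mathbf i_1^\top,\dots,\mathbf i_1^\top).\tag{4}$$

Here $J_m$ is the $m\times m$ upper shift matrix and the $n_l$ are the observability indices. We call the diagonal blocks *chains*.

**Definition 1.** An error system is *globally uniformly finite-time stable* if its origin is Lyapunov stable and every solution vanishes after a time that is bounded on bounded sets of initial states. Both properties must hold uniformly over the allowed perturbations.

We seek an observer for (3) whose only state is the estimate of $x$. Its error must be homogeneous and stable in this sense, and its gains must be given by a formula. In view of (4), the essential case is the single chain (1).

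## 3 Generalized homogeneity

A linear dilation is a group $\mathbf d(\sigma)=e^{\sigma G_{\mathbf d}}$ with an anti-Hurwitz generator. A possibly set-valued vector field $F$ is $\mathbf d$-homogeneous of degree $\mu$ if $F(\mathbf d(\sigma)e)=e^{\mu\sigma}\mathbf d(\sigma)F(e)$. If $G_{\mathbf d}$ is diagonal, its entries are called weights.

For $\nu<0$, put $N=-1/\nu$. System (1) with $\delta=0$ has degree $\nu$ for the weights $1+(i-1)\nu$. Equivalently, it has degree $-1$ for the weights $N-i+1$. When $N=n$, the same is true of the inclusion with $\delta\in[-L,L]$.

Two known facts are used, and only in Section 4.3.

**(H1)** [17] Let $f(e,q)$ be continuous and homogeneous, with positive weights assigned to both $e$ and $q$. If $\dot e=f(e,0)$ is globally asymptotically stable, then $\dot e=f(e,q)$ is input-to-state stable (ISS).

**(H2)** [18] Let a Filippov inclusion be homogeneous of negative degree with weights $r_i$, and globally uniformly finite-time stable. Suppose that the arguments $e_i$ of its right-hand side are perturbed by at most $\tau^{r_i}$. Then $|e_i|\le c_i\tau^{r_i}$ after a finite time, with constants $c_i$ independent of $\tau>0$.

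## 4 Homogeneous observer with binomial gains

### 4.1 Basic ideas of the analysis

In [1], the error is rescaled by a variable that is part of the observer. We use a scale only in the proof, and choose it by minimization, in the spirit of implicit Lyapunov functions [19].

The substitution $e\mapsto\omega^{-N}e$ reduces (1), (2) to $\omega=1$. In this subsection and in Sections 7.1–7.4 we assume

$$n\ge2,\qquad\omega=1,\qquad\kappa:=\frac nN\in(0,1],\qquad|\delta|\le\frac1{5\sqrt n},\qquad\delta=0\ \text{ if }\kappa<1.$$

The polynomial $\mathcal P(s)=\sum_ie_is^{n-i}$ satisfies, for $e_1\ne0$,

$$\dot{\mathcal P}=s\mathcal P+\delta-e_1\big(s+|e_1|^{-1/N}\big)^n.\tag{5}$$

For a scale $R>0$, put $r=R^\kappa$ and $\vartheta=\kappa R^{1-\kappa}$. Define coordinates $\eta\in\mathbb R$ and $v=(v_2,\dots,v_n)$ by

$$\mathcal P=\eta b_1+\sum_{j=2}^nv_jb_j,\qquad b_j(s)=R^n\Big(\frac\kappa r\Big)^{j-1}\Big(s+\frac1r\Big)^{n-j}.\tag{6}$$

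Then $\eta=e_1/R^n$. Only scales with $|\eta|\le1$ will be used. The basis satisfies

$$sb_j=\frac{\kappa b_{j-1}-b_j}r,\qquad R\,\partial_Rb_j=(n-\kappa(j-1))b_j-(n-j)b_{j+1}.$$

Hence, for a locally Lipschitz scale $R(t)$, equation (5) becomes

$$R\dot\eta=\vartheta\,(v_2-\eta/\kappa-\epsilon g_1)-n\dot R\eta,\tag{7}$$

$$\tfrac d{dt}(Rv)=(\vartheta\mathcal A+\dot R\mathcal D)v+(n-1)\dot R\eta\,\mathbf i_2-\vartheta\epsilon g+\vartheta\delta\,\mathbf i_n.\tag{8}$$

Here $\epsilon\in\lfloor\eta\rceil^0$. With the convention $v_1=v_{n+1}=0$, the matrices are

$$(\mathcal Av)_j=v_{j+1}-v_j/\kappa,\qquad(\mathcal Dv)_j=(n-j+1)v_{j-1}-\big(n-j+(1-\kappa)(j-1)\big)v_j.$$

The scalar $g_1$ and the vector $g=(g_2,\dots,g_n)$ are given by

$$g_j=|\eta|\binom nj\tau_\eta^{\,j},\qquad\tau_\eta=\frac{|\eta|^{-1/N}-1}\kappa,$$

extended by continuity to $\eta=0$.

For $\dot R\ge0$, system (8) is compartmental. Time moves mass towards the index 2, and growth of $R$ moves it away. The nonlinearity injects mass at a normalized rate of at most one, whatever $n$ is. This suggests measuring $v$ by its mass. A decrease of $R$ destroys positivity, however, and is better controlled by a quadratic form. We combine the two measures.

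Let $\mathcal K$ be the convex cone generated by $\mathbf i_n$ and the vectors

$$c(\tau)=\Big(\tbinom{n-2}{j-2}\tau^{j-2}\Big)_{j=2}^n,\qquad\tau\ge0.$$

Define the Moreau envelope [20]

$$\Psi(v)=\min\big\{\tfrac14\|\zeta\|^2+|m^+|+|m^-|:\ v=\zeta+m^+-m^-,\ m^\pm\in\mathcal K\big\},\tag{9}$$

and then

$$W(e,R)=R\Big(n-\tfrac34+\tfrac12\eta^2+\Psi(v)\Big),\qquad V(e)=\inf_{R>0,\ R^n\ge|e_1|}W(e,R).\tag{10}$$

We do not claim that $V$ decreases at every instant. The following weaker property is enough.

**Lemma 1.** Let $e(\cdot)$ be a solution, and let the infimum defining $V(e(t_0))$ be attained at $R_0$. Let $0<\rho\le\kappa R_0^{1-\kappa}/(100n)$. Then there is a finite $t_1>t_0$ such that

$$V(e(t_1))\le V(e(t_0))-\rho(t_1-t_0),$$

$$V(e(t))\le2\big[V(e(t_0))-\rho(t-t_0)\big]\qquad\text{for all }t\in[t_0,t_1].$$

If $|\eta|<1$ at the optimal scale, the condition $\partial_RW=0$ supplies enough dissipation to absorb the injected mass. If $|\eta|=1$, we let the scale follow the running maximum of $|e_1|^{1/n}$ until $|\eta|$ falls to $2/3$. On that whole interval (8) is compartmental.

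### 4.2 Main results

**Theorem 1.** Let $n\ge1$ and $\omega>0$, and let the gains of (1) be given by (2).

1) For every $\nu\in[-1/n,0)$, system (1) with $\delta=0$ is globally uniformly finite-time stable.

2) For $\nu=-1/n$, the same holds for all measurable $\delta$ with $|\delta|\le L$, provided that

$$\omega^n\ge5\sqrt n\,L.\tag{11}$$

In this case $e(t)=0$ for all

$$t\ge400\,n^2\max_{1\le i\le n}\big(|e_i(0)|/\omega^n\big)^{1/(n-i+1)}.\tag{12}$$

3) For $\nu=-1/n$ and $\omega^n\le L$, some constant $\delta$ with $|\delta|\le L$ produces nonzero equilibria.

The threshold bandwidth of the HOSM differentiator therefore lies between $L^{1/n}$ and $(5\sqrt n)^{1/n}L^{1/n}$. The ratio of these bounds tends to one. We do not claim that the factor $5\sqrt n$ in the last gain is sharp.

The tuning (2) is also extremal among tunings by real poles. If $s^n+k_1s^{n-1}+\dots+k_n$ has only negative real roots, the arithmetic–geometric mean inequality gives $k_i\ge\binom nik_n^{i/n}$. So for a given $k_n$, no such tuning has any gain smaller than the corresponding gain in (2).

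For the plant (3), choose $\omega_l>0$ and $\nu_l\in[-1/n_l,0)$ for each chain, and set

$$\dot z=Az+Bu+L_0(Cz-y)-T^{-1}\varphi\big(S(Cz-y)\big).\tag{13}$$

The $l$th block of $\varphi(\sigma)$ has the entries $\binom{n_l}i\omega_l^i\lfloor\sigma_l\rceil^{1+i\nu_l}$, $i=1,\dots,n_l$.

**Theorem 2.** Let $\{A,C\}$ be observable, with $C$ of full row rank.

1) For $q=0$, the error $z-x$ of (13) is homogeneous of negative degree with respect to a linear dilation, and it is globally uniformly finite-time stable.

2) Suppose that the only nonzero rows of $TE$ are last rows $E_l$ of chains for which

$$\nu_l=-1/n_l,\qquad\omega_l^{n_l}\ge5\sqrt{n_l}\,\|E_l\|\,\bar q.$$

Then the same conclusions hold for the error inclusion with $\|q\|\le\bar q$.

Corollary 2 of [1] allows perturbations only at the ends of the longest chains, and only of unspecified small size. Here they may enter at the end of any chain, and $\bar q$ is arbitrary.

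A prefilter [15], [1] of order $n_f$ puts $n_f$ integrators between the output error and the injection. The joint error is again (1), with $n=n_l+n_f$. Theorem 1 therefore also tunes filtering observers of every order. For a single output and $n_f=1$, this is the observer of [1] with its scaling variable set to zero, up to a rescaling of the gains.

### 4.3 Robustness analysis

**Corollary 1.**

1) If $\nu_l>-1/n_l$ for all $l$, the error of (13) is ISS with respect to measurement noise and arbitrary additive perturbations of the plant.

2) Let $f^{(n-1)}$ be Lipschitz with constant $L>0$, let $y$ be measurable with $|y-f|\le\bar\varepsilon$, and let $\omega=(5\sqrt n\,L)^{1/n}$. Consider the differentiator

$$\dot z_i=z_{i+1}-\tbinom ni\omega^i\lfloor z_1-y\rceil^{1-i/n},\qquad i=1,\dots,n,\qquad z_{n+1}=0.$$

After a finite time it satisfies $|z_i-f^{(i-1)}|\le c_iL^{(i-1)/n}\bar\varepsilon^{(n-i+1)/n}$, where the $c_i$ depend only on $n$.

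## 5 Numerical example

The values in this section are computed from formulas; no simulation is involved. For $L=1$, the table compares (2), at equality in (11), with Levant's gains. The latter are generated by the recursive parameters $1.1,1.5,2,3,5,7,10,12,14,17,20,26,32$ of [9].

| $n$ | $\omega$ | largest gain in (2) | largest gain from [9] |
|---|---|---|---|
| 3 | 2.054 | 12.7 | 2.12 |
| 6 | 1.518 | 79.7 | 32.2 |
| 9 | 1.351 | 567 | 1704 |
| 13 | 1.249 | $8.1\cdot10^3$ | $8.1\cdot10^5$ |

At low orders the simulated gains are smaller. At $n=13$, the largest proved gain is about a hundred times smaller than the largest simulated one. The price is a larger discontinuous gain, $5\sqrt n$ instead of $1.1$.

The rotary pendulum of [1] has two chains of length two. With $E=B$ it satisfies $CB=0$ and $CAB\approx(50.64,\,50.05)^\top$. For the bound $\bar q=0.1$ simulated there, Theorem 2 guarantees exact estimation with $\nu_l=-1/2$ and $\omega_l=6$. With first-order prefilters, $\nu_l=-1/3$ and $\omega_l=3.6$ suffice.

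## 6 Conclusions

Placing all poles at one point is a valid tuning of the homogeneous observer for every order and every degree in $[-1/n,0)$, including Levant's differentiator. It gives static observers for all observable linear MIMO systems, with an explicit bound on the matched perturbations that are rejected. Two questions remain open here: whether (11) can be replaced by $\omega^n>L$, and whether every choice of negative real poles is admissible.

## 7 Appendix

### 7.1 Auxiliary results

Put $\gamma=1/\kappa-1$, so that $\gamma\ge1-\kappa\ge0$. The matrices $\mathcal A$ and $\mathcal D$ are bidiagonal, with nonnegative off-diagonal entries. For $m\ge0$,

$$\mathbf 1^\top\mathcal Am=-m_2-\gamma|m|,\qquad\mathbf 1^\top\mathcal Dm=-(1-\kappa)\sum_j(j-1)m_j.\tag{14}$$

The normalized generators of $\mathcal K$ form a compact subset of the unit simplex, so $\mathcal K$ is closed. Its dual cone $\mathcal K^*$ consists of the vectors $\psi$ for which the polynomial $\psi^\top c(\tau)$ is nonnegative on $[0,\infty)$. The nonnegative orthant contains $\mathcal K$ and is contained in $\mathcal K^*$. Note that $c(0)=\mathbf i_2$.

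**Lemma 2.**

a) Let $m\in\mathcal K$, $\psi\in\mathcal K^*$ and $\psi^\top m=0$. Then $\psi^\top Xm\ge0$ for $X\in\{\mathcal A,\mathcal D,\mathcal A^\top,\mathcal D^\top\}$. If also $\psi_2>0$, then $\psi^\top\mathcal Dm=0$.

b) Let $\alpha,\beta\ge0$ be locally integrable. Each of the cones $\mathcal K$ and $\mathcal K^*$ is forward invariant for $\dot\xi=(\alpha\mathcal A+\beta\mathcal D)\xi+f$, provided that $f$ takes values in that cone.

c) For $|\eta|\le1$ we have $g\in\mathcal K$, $\ |g|\le1-|\eta|-g_1$, and $g_1\ge-|\eta|\ln|\eta|\ge|\eta|(1-|\eta|)$.

*Proof.* a) The case $n=2$ is trivial. For $n\ge3$, it suffices to consider a generator $m$ orthogonal to $\psi$.

If $m=\mathbf i_2$, then $\psi_2=0$, which forces $\psi_3\ge0$. If $m=\mathbf i_n$, then $\psi_n=0$, which forces $\psi_{n-1}\ge0$. In both cases $\psi^\top Xm\ge0$ by the sign pattern of $X$.

Now let $m=c(\tau)$ with $\tau>0$. Write $M=n-2$ and $k=j-2$, and define

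$$\langle f\rangle=\sum_{k=0}^M\psi_{k+2}\tbinom Mk\tau^kf(k).$$

The nonnegative polynomial $\psi^\top c(\cdot)$ vanishes at $\tau$, and so does its derivative. Hence $\langle f\rangle=0$ for every affine $f$. Also $\langle\lambda^k\rangle\ge0$ for all $\lambda>0$. It follows that $\langle f\rangle\ge0$ for the two functions

$$\frac1{k+1}=\int_0^1\lambda^kd\lambda,\qquad\frac1{M+1-k}=\int_0^1\lambda^{M-k}d\lambda.$$

The diagonals of all four matrices are affine in $k$. The off-diagonal parts of $\mathcal A,\mathcal D,\mathcal A^\top,\mathcal D^\top$ contribute $\langle f\rangle$, where $f(k)$ equals, respectively,

$$\tau\frac{M-k}{k+1},\qquad\frac k\tau,\qquad\frac k{\tau(M+1-k)},\qquad\tau\frac{(M-k)^2}{k+1}.$$

Each of these is an affine function plus a nonnegative multiple of one of the two functions above. This proves the inequalities.

The second function is affine, and $\mathbf i_n$ is an eigenvector of $\mathcal D$. Thus $\psi^\top\mathcal Dm=0$ for every generator orthogonal to $\psi$, except possibly $\mathbf i_2$. That generator is excluded when $\psi_2>0$.

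b) By [21], $e^{tX}\mathcal K\subset\mathcal K$ for all $t\ge0$ if and only if $\psi^\top Xm\ge0$ for all orthogonal pairs $m\in\mathcal K$, $\psi\in\mathcal K^*$. Moreover, $e^{tX}$ preserves $\mathcal K^*$ if $e^{tX^\top}$ preserves $\mathcal K$. So a) gives the claim for constant coefficients and $f=0$. Approximation by step functions and variation of constants give the general case.

c) By continuity we may take $\eta\ne0$. Then

$$g=|\eta|\,n(n-1)\int_0^{\tau_\eta}(\tau_\eta-\tau)\,c(\tau)\,d\tau\in\mathcal K.$$

Bernoulli's inequality gives

$$|\eta|+g_1+|g|=|\eta|(1+\tau_\eta)^n\le|\eta|(1+\kappa\tau_\eta)^N=1.$$

Finally, $g_1=|\eta|N(|\eta|^{-1/N}-1)\ge-|\eta|\ln|\eta|$. ∎

Let $(\zeta,m^+,m^-)$ be a minimizer in (9), and put $\phi=\zeta/2$. The optimality conditions are

$$v=2\phi+m^+-m^-,\qquad\mathbf 1\mp\phi\in\mathcal K^*,\qquad(\mathbf 1\mp\phi)^\top m^\pm=0.\tag{15}$$

The function $\Psi$ is convex and satisfies $\Psi(v+\xi)\le\Psi(v)+\phi^\top\xi+\frac14\|\xi\|^2$. It is therefore continuously differentiable, with $\nabla\Psi(v)=\phi$. From (15),

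$$\Psi(v)=\phi^\top v-\|\phi\|^2,\qquad|\phi^\top\xi|\le|\xi|\quad(\xi\in\mathcal K).\tag{16}$$

In particular $|\phi_2|\le1$.

Call $e\ne0$ an *axis point* if $\kappa=1$ and $e_1=\dots=e_{n-1}=0$.

**Lemma 3.** The function $V$ is continuous, positive definite and radially unbounded. The infimum in (10) is attained at every $e\ne0$ that is not an axis point. If $\kappa<1$, there is $c_0>0$ such that every minimizer satisfies $R\ge c_0V(e)$. If $\kappa=1$, then

$$V(e)\le4n\max_i|e_i|^{1/(n-i+1)}.$$

*Proof.* Since $a^2/4\ge|a|-1$, we have $\Psi(v)\ge|v|-(n-1)$. Hence $W\ge R$ and $W\ge R|v|$. Comparing coefficients in (6) gives a constant $c_1$ such that

$$|e_i|\le c_1R^{\,n-1-\kappa(i-1)}\,W(e,R).\tag{17}$$

The exponent is positive, except that it is zero for $\kappa=1$, $i=n$. Together with $R\le W$ and $V(0)=0$, this shows that $V$ is positive definite and radially unbounded.

The function $V(e)=\inf_{R>0}W(e,\max\{R,|e_1|^{1/n}\})$ is an infimum of continuous functions, so it is upper semicontinuous. For lower semicontinuity, take points converging to $e\ne0$ and nearly optimal scales for them. These scales are bounded, so we may assume that they converge.

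- If the limit is positive, continuity of $W$ gives the required inequality.
- If the limit is zero, (17) shows that $e$ is an axis point. For $\kappa=1$, the identity $e_n=R(\eta+\mathbf 1^\top v)$ gives $W\ge|e_n|-R$ everywhere. At an axis point $v=e_n\mathbf i_n/R$, so $V(e)\le|e_n|$. Lower semicontinuity follows.

The same alternative, applied to a constant sequence, proves attainment.

The scaling $(e_i,R)\mapsto(\lambda^{n-\kappa(i-1)}e_i,\lambda R)$ preserves $(\eta,v)$ and multiplies $W$ by $\lambda$. For $\kappa<1$ it is therefore enough to bound the minimizers from below on $\{V=1\}$. This set is bounded away from the origin, so (17) gives the bound.

For $\kappa=1$ and $e\ne0$, take $R=4\max_i|e_i|^{1/(n-i+1)}$. Expanding $s^{n-i}$ in powers of $s+1/R$ gives

$$|\eta|+|v|\le\sum_i2^{n-i}|e_i|R^{i-n-1}\le\tfrac12.$$

Since $\Psi(v)\le\frac14\|v\|^2$, we obtain $W\le nR$. ∎

### 7.2 The proof of Lemma 1 when $|\eta(t_0)|<1$

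Keep $R=R_0$ fixed and use (15) at $t_0$. Put $Y=|\eta|$, $m=m^++m^-$, and

$$\Sigma=\sum_{j=2}^{n-1}(\phi_{j+1}-\phi_j)^2,\qquad Q=(\eta-\phi_2)^2+\Sigma+\gamma\big(2\|\phi\|^2+|m|\big).$$

By (7) and (8),

$$\dot W/\vartheta=\eta v_2-\eta^2/\kappa-Yg_1+\phi^\top\mathcal Av-\epsilon\phi^\top g+\delta\phi_n.$$

We estimate the terms as follows.

- Direct expansion gives $2\phi^\top\mathcal A\phi=-\phi_2^2-\Sigma-\phi_n^2-2\gamma\|\phi\|^2$.
- Lemma 2a, (14) and (15) give $\phi^\top\mathcal A(m^+-m^-)\le-m_2-\gamma|m|$.
- By (15), $\eta v_2\le2\eta\phi_2+m_2$.
- Lemma 2c and (16) give $-\epsilon\phi^\top g-Yg_1\le\pi$, where $\pi=(1-Y)(1-Y-Y^2)$.

Adding these,

$$\dot W/\vartheta\le-\big[Q+(\phi_n-\delta/2)^2-\pi\big]+\delta^2/4.\tag{18}$$

We show that the bracket is at least $1/(4n)$. Note that $|\delta|\le1/3$.

*Case 1: $Y\ge2/3$.* Here $\pi\le0$. The sum $(\eta-\phi_2)^2+\Sigma+(\phi_n-\delta/2)^2$ consists of $n$ squared increments. By the Cauchy–Schwarz inequality it is at least $(\eta-\delta/2)^2/n\ge1/(4n)$.

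*Case 2: $|\phi_2|=1$.* Here $(\eta-\phi_2)^2\ge(1-Y)^2\ge\pi$. Also $\Sigma+(\phi_n-\delta/2)^2\ge(\phi_2-\delta/2)^2/(n-1)\ge1/(4n)$.

*Case 3: $Y<2/3$ and $|\phi_2|<1$.* The scale $R_0$ is an interior minimizer. We have $R\partial_R\eta=-n\eta$ and $R\partial_Rv=\mathcal Dv-v+(n-1)\eta\mathbf i_2$. With (16), this gives

$$0=\partial_RW=n-\tfrac34-(n-\tfrac12)\eta^2+(n-1)\eta\phi_2+\phi^\top\mathcal Dv-\|\phi\|^2.$$

Since $1\mp\phi_2>0$, the last statement of Lemma 2a gives $\phi^\top\mathcal D(m^+-m^-)=\mathbf 1^\top\mathcal Dm$. Using (14) and summation by parts,

$$\|\phi\|^2-\phi^\top\mathcal Dv=(n-1)\phi_2^2+\sum_{j=2}^{n-1}(n-j)(\phi_{j+1}-\phi_j)^2+(1-\kappa)\sum_{j=2}^n(j-1)(2\phi_j^2+m_j).$$

The right-hand side is at most $(n-1)\big[\phi_2^2+\Sigma+\gamma(2\|\phi\|^2+|m|)\big]$. Therefore

$$n-\tfrac34\le\tfrac12Y^2+(n-1)(Q+\eta\phi_2),$$

and so $Q\ge1-Y-\frac12Y^2+\frac1{4n}$. Since $\pi=1-Y-Y(1-Y^2)$,

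$$Q-\pi\ge\tfrac1{4n}+Y\big(1-Y^2-\tfrac12Y\big)\ge\tfrac1{4n}.$$

Since $\delta^2/4\le1/(100n)$, inequality (18) gives $\dot W\le-24\vartheta/(100n)$ at $e(t_0)$, for all admissible $\epsilon$ and $\delta$. The function $W(\cdot,R_0)$ is continuously differentiable, and the inclusion is upper semicontinuous with compact values. Hence $\dot W\le-\rho$ almost everywhere on a short interval $[t_0,t_1]$, on which also $|\eta|<1$. There $V\le W$, with equality at $t_0$. Both claims of the lemma follow. ∎

### 7.3 The proof of Lemma 1 when $|\eta(t_0)|=1$

By symmetry, assume $\eta(t_0)=1$. Set

$$R(t)=\Big(\max_{t_0\le t'\le t}e_1(t')\Big)^{1/n}.$$

Let $t_1\le\infty$ be the first time at which $\eta=2/3$. We work up to this time, so $\epsilon=1$.

The scale is nondecreasing and locally Lipschitz, and $\dot R=0$ on $\{\eta<1\}$. Almost everywhere on $\{\eta=1\}$ we have $\dot\eta=0$, $g_1=0$ and $g=0$. There (7) gives

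$$0\le n\dot R/\vartheta\le v_2-1.\tag{19}$$

**1) Decomposition.** Put $X=\vartheta\mathcal A+\dot R\mathcal D$. By linearity of (8),

$$v=p+\zeta+m^+-m^-,$$

where each part $\xi$ solves $\frac d{dt}(R\xi)=X\xi+\text{input}$ with the following data.

| part | value at $t_0$ | input |
|---|---|---|
| $p$ | $0$ | $(n-1)\dot R\,\mathbf i_2$ |
| $\zeta$ | $2\phi$ from (15) | $\vartheta\delta\,\mathbf i_n$ |
| $m^+$ | $m^+$ from (15) | $0$ |
| $m^-$ | $m^-$ from (15) | $\vartheta g$ |

By Lemma 2, the vectors $p$ and $m^\pm$ remain in $\mathcal K$. The vector $w=\mathbf 1-p$ solves the same equation, with initial value $\mathbf 1$ and input

$$f=\vartheta\mathbf i_n+\vartheta\gamma\mathbf 1+(1-\kappa)\dot R\,(j-1)_{j=2}^n\ \ge\ \vartheta\mathbf i_n.$$

Since the off-diagonal entries of $X$ are nonnegative, $w>0$.

The vector $2w-\zeta$ starts at $2(\mathbf 1-\phi)\in\mathcal K^*$ and has a nonnegative input. By Lemma 2b it remains in $\mathcal K^*$, so $\zeta_2\le2w_2$. With $H=p-m^+$, this gives $v_2\le2-H_2$. Also $H_2\le p_2<1$. Combining these facts with (19),

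$$n\dot R\le\vartheta(1-H_2)\qquad\text{almost everywhere}.\tag{20}$$

The next lemma is proved in Section 7.4.

**Lemma 4.** Under (20), at every time there is a vector $h$ such that

$$0\le h\le p,\qquad h-H\in\mathcal K,\qquad h_j\le\Big(\frac{n-1}{2n-1}\Big)^{j-1}.$$

In particular, $H_2\le\frac12$ and $|h|\le1-\frac1n$.

**2) A substitute for $\Psi$.** Define

$$U=\sum_j\frac{\zeta_j^2}{4w_j}+|m^+|+|m^-|,\qquad F=\frac{\zeta_2^2}{4w_2}+m_2^++m_2^-.$$

At $t_0$ we have $U=\Psi(v)$. At a later time, let $\tilde\phi=\nabla\Psi(v)$ and $\psi=\mathbf 1-\tilde\phi\in\mathcal K^*$. By (16), the identity $w+p=\mathbf 1$, and Lemma 4,

$$\begin{aligned}\Psi(v)&=\sum_j(\tilde\phi_j\zeta_j-w_j\tilde\phi_j^2)+\sum_jp_j(\psi_j-\psi_j^2)+\tilde\phi^\top(m^+-m^-)\\&\le U+\psi^\top H-\sum_jp_j\psi_j^2\\&\le U+\sum_jh_j(\psi_j-\psi_j^2)\ \le\ U+\tfrac14-\tfrac1{4n}.\end{aligned}\tag{21}$$

To differentiate $U$, we use the classical computation for the $\chi^2$-divergence of a Markov chain. With $\alpha_j=\zeta_j/(2w_j)$,

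$$\frac d{dt}\sum_j\frac{(R\zeta_j)^2}{4Rw_j}=\sum_{j,k}X_{jk}w_k(2\alpha_j\alpha_k-\alpha_j^2)+\vartheta\delta\alpha_n-\sum_jf_j\alpha_j^2.$$

We have $2\alpha_j\alpha_k-\alpha_j^2\le\alpha_k^2$, with equality for $j=k$. By (14), the double sum is therefore at most $-\vartheta w_2\alpha_2^2$. The remaining terms are at most $\vartheta(\delta\alpha_n-\alpha_n^2)\le\vartheta\delta^2/4$. Applying (14) also to $m^\pm$, we get

$$\tfrac d{dt}(RU)\le\vartheta\Big(-F+|g|+\tfrac1{100n}\Big).\tag{22}$$

For every $\lambda\in[0,1]$, using $H_2\le\frac12$ in the last step,

$$\begin{aligned}F&\ge\lambda\zeta_2-\lambda^2w_2+\lambda(m_2^+-m_2^-)+\lambda(1-\lambda)m_2^+\\&=\lambda v_2-\lambda^2-\lambda(1-\lambda)H_2\\&\ge\lambda(v_2-1)+\tfrac12\lambda(1-\lambda).\end{aligned}\tag{23}$$

**3) A decreasing quantity.** Define

$$\ell(\eta)=2(1-\eta)^2+\frac1{16n},\qquad\Lambda(\eta)=\int_\eta^1\ell(a)\,da,\qquad Z=R\Big(n-\tfrac14-\Lambda(\eta)+U\Big).$$

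Then $Z(t_0)=V(e(t_0))$. On $[2/3,1]$ we have $0\le\Lambda\le\frac2{81}+\frac1{48n}$, so $Z\ge R>0$.

On $\{\eta=1\}$, use (19), (22), and (23) with $\lambda=1-\frac1{4n}$. Almost everywhere on this set,

$$\frac{\dot Z}\vartheta\le\lambda(v_2-1)-F+\frac1{100n}\le-\frac7{64n}+\frac1{100n}.$$

On $\{\eta<1\}$, put $P=1-\eta-g_1$. Lemma 2c gives

$$|g|\le P\le1-\eta+\eta\ln\eta=\sum_{k\ge2}\frac{(1-\eta)^k}{k(k-1)}\le\frac7{12}(1-\eta)^2=\frac7{24}\Big(\ell-\frac1{16n}\Big).$$

By (7), $R\dot\eta\le\vartheta(v_2-1+P)$. Using (22), and (23) with $\lambda=\ell$,

$$\frac{\dot Z}\vartheta\le-\tfrac12\ell(1-\ell)+(1+\ell)P+\frac1{100n}.$$

Since $\ell\le\frac29+\frac1{32}<\frac5{19}$, we have $\frac12(1-\ell)\ge\frac7{19}\ge\frac7{24}(1+\ell)$. Hence

$$\frac{\dot Z}\vartheta\le-\frac7{304n}+\frac1{100n}.$$

In both cases $\dot Z\le-\vartheta/(100n)\le-\rho$, because $\vartheta$ is nondecreasing. As $Z$ is positive, $t_1$ is finite.

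**4) Return to $V$.** By (10), (21) and the bound on $\Lambda$,

$$V\le W\le Z+R\Big(\frac2{81}+\frac14-\frac{1-\eta^2}2\Big).$$

The bracket is always less than one, so $V\le2Z$. At $t_1$ it equals $\frac2{81}-\frac1{36}<0$, so $V\le Z$ there. Both claims of Lemma 1 follow. ∎

### 7.4 The proof of Lemma 4

**1) Polynomial form.** Identify a vector $\xi$ with the polynomial $\sum_{j\ge2}\xi_jb_j$ at the current scale. For $0<\varsigma\le r$, the polynomial $(s+1/\varsigma)^{n-2}$ has the coordinates

$$\frac1{\kappa r^{N-1}}\,c\Big(\frac{r/\varsigma-1}\kappa\Big).\tag{24}$$

Thus $\mathcal K$ corresponds to the cone generated by these polynomials and the constant $1$. This cone of polynomials grows with $r$.

Let $\Pi$ be the polynomial of $H$. Let $[\Pi]$ denote its coefficient of $s^{n-2}$, so that $[\Pi]=\kappa r^{N-1}H_2$. By the identities following (6), the equation for $H$ reads

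$$\dot\Pi=s\Pi-[\Pi]\Big(s+\frac1r\Big)^{n-1}+(n-1)\,\dot r\,r^{N-2}\Big(s+\frac1r\Big)^{n-2}.\tag{25}$$

Let $\Pi^0$ solve (25) from the same initial value, but with $r$ frozen at $r(t_0)$. Since $-H(t_0)\in\mathcal K$, Lemma 2b shows that $-\Pi^0(t)$ lies in the cone for the scale $r(t_0)$. It then also lies in the cone for $r(t)$. In particular $[\Pi^0]\le0$.

**2) A density representation.** Write $r_a=r(a)$. For $t_0\le a\le t$, define $G_a(t)$ by

$$r_a\dot G_a=\Gamma_a-G_a,\qquad G_a(a)=r_a^{-N},$$

$$\Gamma_a(t)=r_a^{1-2N}\Big([\Pi^0(t)]+(n-1)\int_{t_0}^aG_b(t)\,r_b^{2N-2}\,dr_b\Big).$$

Variation of constants turns this into a linear Volterra equation with a nonnegative kernel. Picard iteration gives a unique solution, continuous in $(a,t)$. The solution depends monotonically on the forcing $[\Pi^0]$.

Put $\varpi_a(s)=(n-1)r_a^{2N-2}(s+1/r_a)^{n-2}$. We claim that

$$\Pi(t)=\Pi^0(t)+\int_{t_0}^tG_a(t)\,\varpi_a\,dr_a.\tag{26}$$

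Indeed, at fixed $t$, differentiation in $a$ gives

$$d\Big(r_a^{2N-1}\Gamma_a\,(s+1/r_a)^{n-1}\Big)=(sG_a-\dot G_a)\,\varpi_a\,dr_a.$$

Integrating over $[t_0,t]$ shows that the right-hand side of (26) solves (25). Uniqueness proves (26).

Comparing leading coefficients in (26) gives $\Gamma_t(t)=\kappa H_2r^{-N}$. By (20), $N\dot r=\kappa n\dot R/\vartheta\le1-\kappa H_2$. So the boundary value $G_t(t)=r^{-N}$ satisfies

$$r\,\tfrac d{dt}\big(G_t(t)\big)\ge\Gamma_t(t)-G_t(t)\qquad\text{almost everywhere}.\tag{27}$$

**3) A maximum principle.** We prove that

$$G_a(t)\le\big(G_b(t)\big)_+\qquad\text{for }t_0\le a\le b\le t.\tag{28}$$

Suppose not. Then, over some bounded time interval, $G_a(t)-(G_b(t))_+$ attains a maximum $\Delta>0$ at a point with $a<b\le t$. Below, values are taken at this time $t$. For an earlier time $t'$ and an index $c>t'$, we read $G_c(t')$ as $G_{t'}(t')$.

Put $\beta=(n-1)/(2N-1)<1$. We have $G_a\ge\Delta>0$, and maximality gives $G_c\le G_a$ for all $c\le b$. Since $[\Pi^0]\le0$, it follows that

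$$\Gamma_a-G_a\le-(1-\beta)G_a<0.\tag{29}$$

So $G_a(\cdot)$ is strictly decreasing just before $t$.

If $G_c<0$ for some $c\in[a,t]$, then $G_a-(G_c)_+$ exceeds $\Delta$ slightly before $t$. This is impossible. Thus $G_c\ge0$ on $[a,t]$, and maximality gives $G_c\ge G_b$ on $[a,b]$. With $\lambda=(r_a/r_b)^{2N-1}\in(0,1]$, we obtain $\Gamma_b\ge\lambda\Gamma_a+(1-\lambda)\beta G_b$. By $G_b<G_a$ and (29),

$$\Gamma_b-G_b\ge\lambda(\Gamma_a-G_b)-(1-\lambda)(1-\beta)G_b>\Gamma_a-G_a.$$

The last expression is negative and $r_a\le r_b$, so

$$\frac{\Gamma_b-G_b}{r_b}>\frac{\Gamma_a-G_a}{r_a}.$$

By continuity, and by (27) if $b=t$, the difference $G_a-G_b$ is also strictly decreasing just before $t$. Hence $G_a-(G_b)_+=\min\{G_a,\,G_a-G_b\}$ exceeds $\Delta$ slightly before $t$. This contradiction proves (28).

**4) Construction of $h$.** Let $h$ be the coordinate vector of $\int_{t_0}^t(G_a)_+\,\varpi_a\,dr_a$. By (24), (26) and step 1, both $h$ and $h-H$ lie in $\mathcal K$.

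The vector $p$ has the representation (26) with $\Pi^0=0$. By monotonicity, its density is nonnegative and at least $G_a$. Hence $h\le p$.

Taking $b=t$ in (28) gives $(G_a)_+\le r^{-N}$. By (24),

$$h_j\le\frac{n-1}{\kappa^{j-1}}\binom{n-2}{j-2}\int_0^1u^{2N-j}(1-u)^{j-2}\,du=\prod_{i=1}^{j-1}\frac{n-i}{2n-\kappa i}\le\Big(\frac{n-1}{2n-1}\Big)^{j-1}.$$

This gives $H_2\le h_2\le\frac12$. Summing the geometric series gives $|h|\le(n-1)/n$. ∎

### 7.5 The proof of Theorem 1

For part 3, take $\delta=\omega^n$, any $e_1>0$, and $e_{i+1}=k_ie_1^{1-i/n}$ for $i<n$. This point is an equilibrium.

For $n=1$, parts 1 and 2 follow by integrating a scalar equation. Let $n\ge2$ and normalize to $\omega=1$. Then (11) becomes the bound on $\delta$ assumed in Section 4.1. Solutions exist for all future times, because the right-hand side of (1) grows at most linearly.

Suppose that a solution does not vanish on $[a,b]$. Put

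$$\rho=\frac1{100n}\quad\text{if }\kappa=1,\qquad\rho=\frac\kappa{100n}\Big(c_0\min_{[a,b]}V\Big)^{1-\kappa}\quad\text{if }\kappa<1.$$

By Lemma 3, Lemma 1 applies with this $\rho$ at every time in $[a,b]$ at which $e$ is not an axis point. The exceptional times form a closed set. They are isolated, since $\dot e_{n-1}=e_n\ne0$ there. So there are finitely many of them.

We claim that

$$V(e(b))\le2\big[V(e(a))-\rho(b-a)\big].\tag{30}$$

Put $\Theta(t)=V(e(t))-\rho(b-t)$, and suppose that $\Theta(a)<\frac12\Theta(b)$. For any $a'\in[a,b]$ with $\Theta(a')<\frac12\Theta(b)$, let $t^*(a')<b$ be the last minimizer of $\Theta$ on $[a',b]$.

This time must be exceptional. Otherwise, apply Lemma 1 at $t^*(a')$. If $t_1\le b$, the lemma gives a later minimizer. If $t_1>b$, it gives $\Theta(b)\le2\Theta(t^*(a'))$. Both are impossible.

Now let $a'$ decrease to $t^*(a)$. Along a sequence, $t^*(a')$ equals one fixed exceptional time $t^{**}>t^*(a)$. By continuity, $\Theta(t^{**})\le\Theta(t^*(a))$. This contradicts the choice of $t^*(a)$ and proves (30).

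By (30), a solution cannot leave the origin: otherwise we could take $e(a)$ arbitrarily small with $e(b)\ne0$ fixed. It follows that $V(e(t))\le2V(e(0))$ for all $t\ge0$, which gives Lyapunov stability.

If $\kappa=1$, inequality (30) shows that the origin is reached by the time $100nV(e(0))$. The last bound of Lemma 3 then gives (12), after the normalization is undone.

If $\kappa<1$, inequality (30) shows that $V$ falls from any value $V_0$ to $V_0/2$ within a time $c_2V_0^\kappa$, where $c_2$ depends only on $n$ and $N$. These times form a geometric series. So the origin is reached by the time $c_2V(e(0))^\kappa/(1-2^{-\kappa})$. ∎

### 7.6 The proofs of Theorem 2 and Corollary 1

By (4), the blocks of $T(z-x)$ satisfy (1), (2) with the parameters $n_l,\nu_l,\omega_l$. In each block the perturbation is zero or equals $-E_lq$. Theorem 1 therefore applies to every block.

Give the $i$th entry of the $l$th block the weight $-1/\nu_l-i+1$, which is positive. The perturbed entries have weight one, so the error inclusion is homogeneous of degree $-1$. Conjugation by $T$ gives a linear dilation in the original coordinates. This proves Theorem 2.

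In part 1 of Corollary 1, each block is continuous. The noise enters the argument of the injection, and it also enters additively through $L_0$. Treat these as separate inputs. Give the first the weight $-1/\nu_l$, and give an additive input in the $i$th equation the weight $-1/\nu_l-i>0$. Then (H1) applies to each block.

In part 2, divide the errors and the noise by $L$, and apply (H2) with $\tau=(\bar\varepsilon/L)^{1/n}$. ∎

## References

[1] X. Ping, K. Zimenko, A. Polyakov, D. Efimov. Filtering homogeneous observer for MIMO system. arXiv:2401.03135, 2024.

[2] A. Levant. Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control*, 76:924–941, 2003.

[3] S. P. Bhat, D. S. Bernstein. Geometric homogeneity with applications to finite-time stability. *Math. Control Signals Systems*, 17:101–127, 2005.

[4] W. Perruquetti, T. Floquet, E. Moulay. Finite-time observers: application to secure communication. *IEEE Trans. Automat. Control*, 53:356–360, 2008.

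[5] B.-Z. Guo, Z.-L. Zhao. On the convergence of an extended state observer for nonlinear systems with uncertainty. *Systems Control Lett.*, 60:420–430, 2011.

[6] E. Cruz-Zavala, J. A. Moreno. Levant's arbitrary-order exact differentiator: a Lyapunov approach. *IEEE Trans. Automat. Control*, 64:3034–3039, 2019.

[7] R. Aldana-López. Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems. arXiv:2609.12250, 2026.

[8] R. Seeber. Closed-form stability conditions and differentiation error bounds for Levant's arbitrary order robust exact differentiator. *IFAC-PapersOnLine*, 2023. The conditions are quoted here in the form of Theorem 3.8 of R. Seeber, Proper implicit discretization of arbitrary-order robust exact differentiators, arXiv:2404.02770, 2024.

[9] A. Hanan, A. Jbara, A. Levant. Homogeneous sliding modes in noisy environments. In *Emerging Trends in Sliding Mode Control*, pages 1–46. Springer, 2021.

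[10] M. Zapf, J. A. Moreno, M. Horn. Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms. arXiv:2612.02656, 2026.

[11] J.-P. Gauthier, H. Hammouri, S. Othman. A simple observer for nonlinear systems: applications to bioreactors. *IEEE Trans. Automat. Control*, 37:875–880, 1992.

[12] Z. Gao. Scaling and bandwidth-parameterization based controller tuning. In *Proc. American Control Conference*, 2003.

[13] M. Reichhartinger, S. Spurgeon. An arbitrary-order differentiator design paradigm with adaptive gains. *Int. J. Control*, 91, 2018.

[14] M. Reichhartinger, S. K. Spurgeon, M. Forstinger, M. Wipfler. A robust exact differentiator toolbox for Matlab/Simulink. *IFAC-PapersOnLine*, 50, 2017.

[15] A. Jbara, A. Levant, A. Hanan. Filtering homogeneous observers in control of integrator chains. *Int. J. Robust Nonlinear Control*, 31, 2021.

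[16] P. Brunovský. A classification of linear controllable systems. *Kybernetika*, 6:173–188, 1970.

[17] E. Bernuau, A. Polyakov, D. Efimov, W. Perruquetti. Verification of ISS, iISS and IOSS properties applying weighted homogeneity. *Systems Control Lett.*, 62:1159–1167, 2013.

[18] A. Levant. Homogeneity approach to high-order sliding mode design. *Automatica*, 41:823–830, 2005.

[19] A. Polyakov, D. Efimov, W. Perruquetti. Finite-time and fixed-time stabilization: implicit Lyapunov function approach. *Automatica*, 51:332–340, 2015.

[20] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

[21] H. Schneider, M. Vidyasagar. Cross-positive matrices. *SIAM J. Numer. Anal.*, 7:508–519, 1970.
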